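# A Short Proof of the Hit Rate Guarantee for Trend-Caching

Claude

*Autonomous unpublished manuscript*

***Abstract*—Trend-Caching, due to Li, Xu, van der Schaar and Li, ranks videos by popularity forecasts learned online. Its main theorem says that its hit rate converges to that of an oracle storing the most popular videos. We give a short proof based on two counting arguments. We keep the original setting: popularity is Lipschitz in the request context, and requests are drawn at random from a profile that is fixed within each period and has total rate bounded below. We allow bounded feedback delay. In place of a step that the original proof takes for granted, we assume that a cached video has probability bounded away from zero of being requested in the context at which it is re-estimated. The long-run gap to the oracle is then at most $\delta s/\phi$, where $s$ is the cache size, $\phi$ is the period length, and $\delta\le1$ is the fraction of periods in which popularity changes. The gap is thus zero when $\delta=0$, and never exceeds half of the term $2s/\phi$ that the original proof neglects. Examples show that neither the added assumption nor the residual term can simply be dropped.**

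## I. Introduction

A video cache serves more requests when it holds what users are about to watch. Since future demand is unknown, the cache must learn it while operating. Trend-Caching [1] does so by averaging observed popularity over an adaptive partition of a context space, and by evicting the content with the smallest forecast.

Theorem 1 of [1] asserts that this policy $\pi_0$ and an oracle $\pi^*$ have the same expected long-run hit rate. Most of its proof concerns the forecaster. A closed-form error bound is computed for each level of the partition and then summed over a worst-case arrival pattern, with seven auxiliary constants. This calculation is avoidable. It is easier to index a forecast by the number of samples behind it than by its level.

The original proof also relies on two conventions. It discards a term $2s/\phi$ on the ground that $\phi\gg s$, and it bounds the errors for all content by the errors at actual requests. Without these conventions the stated equality is false (Section V-C). We keep track of the first term and derive the second bound, up to a constant, from an explicit assumption. A reader who grants both conventions obtains the theorem of [1] without that assumption.

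Our contributions are as follows.

- Under the Lipschitz assumption of [1] and bounded delay, we bound the total forecast error by two power sums. The argument covers all splitting parameters, and its exponent is never worse than that of [1].
- For random requests, we bound the hit rate loss using the fact that a replacement never lowers the smallest forecast in the cache.
- When cached content also remains observable, we combine these bounds to obtain a long-run gap of at most $\delta s/\phi$.

Section II discusses earlier work. Sections III and IV describe the model and the algorithm. Section V contains the analysis, and Section VI concludes. The two propositions are proved in the appendices.

## II. Related Work

The algorithm and its guarantee come from [1] and its conference version [2]. We know of no other proof of this guarantee. From [1] we retain the separation into a forecasting bound and a caching bound, as well as the idea of charging one miss to the first request for each popular content. Table I lists the differences.

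Adaptive partitions were developed for bandits in metric spaces [3], [4] and applied to video popularity in [5]. Counting the observations that can fall in coarse cells is standard in those works. Similar arguments appear for nearest neighbor estimation under arbitrary sampling [6] and for online regression trees [7]. Our last step in Appendix A is a count of this kind. The simplification comes from applying it to list lengths.

Aho, Denning and Ullman [8] showed that keeping the most probable pages is optimal for independent requests with a known distribution. Kumar et al. [9] analyze LFU for an unknown fixed distribution, treating inversions between pages of similar probability separately from other inversions. Müller et al. [10] prove sublinear regret for a context-aware policy with a uniform partition and proactive placement. These results concern other algorithms, and we use none of them in our proof.

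TABLE I. COMPARISON WITH THE ORIGINAL ANALYSIS.

| | [1] | This paper |
|---|---|---|
| Forecast errors indexed by | Level | List length |
| Error exponent | $1-\frac{\min\{z_2,1/2\}}{d+z_2}$ | $1-\frac{\min\{z_2,1\}}{d+z_2}$ |
| Feedback delay | Not analyzed | Bounded |
| Forecasts for a content in one period | One | May vary |
| Errors at re-estimation | Taken to be covered by requests | Bounded under Assumption 3 |
| Residual gap | $2s/\phi$, neglected | $\delta s/\phi$ |

## III. System Model

A cache holds $s$ equal-sized contents from a finite catalog, starting with any $s$ of them. Request $k$ has a content $c(k)$ and a context $x(k)\in[0,1]^d$. Let $Y_k$ be the set of contents cached when it arrives. The hit rate of a policy $\pi$ is

$$H(K,\pi)=\frac1K\sum_{k=1}^K\mathbf 1\{c(k)\in Y_k\},$$

and $H(\pi)$ is its limit when this exists.

Requests are grouped into periods of length $\phi$. As in [1], we take $K$ to be a multiple of $\phi$. In period $m$, content $c$ has popularity $\lambda_m(c)\ge0$, which may be random and depend on the past. The total popularity is at least a constant $M^{inf}>0$. For a set $A$ of contents, write

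$$p_m(A)=\frac{\sum_{c\in A}\lambda_m(c)}{\sum_c\lambda_m(c)}.$$

A request $k$ in period $m$ has popularity $M_k=\lambda_m(c(k))$, and $\mathbb EM_1<\infty$. The value $M_k$ is revealed a fixed time after request $k$ is processed. We suppose that this happens before request $k+D$ arrives, for some constant $D$. Immediate feedback is the case $D=1$.

Following footnote 5 of [1], the oracle $\pi^*$ holds the set $T_m$ of the $s$ most popular contents throughout period $m$, with ties broken in a fixed order. It knows the popularities but not the future requests, and we let it reload the cache for free. We study the gap

$$G_K=\mathbb EH(K,\pi^*)-\mathbb EH(K,\pi_0).$$

## IV. Trend-Caching Algorithm

### A. Cache Replacement

Each cached content carries a forecast of its popularity, which we call its *key*. A hit leaves the cache and the keys unchanged.

On a miss, the algorithm computes a forecast at $x(k)$. If this exceeds the least key, the new content replaces a content with the least key, and the forecast becomes its key. Otherwise the new content is refused.

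Every period opens with a *re-estimation* of all keys at the current contexts of the cached contents. For periods after the first, this is the last step in processing the preceding request.

### B. Popularity Forecasting

The learning database is a partition of $[0,1]^d$ into dyadic cubes. A cube of level $l$ has side $2^{-l}$. To each cube we attach a list of requests, of which an implementation stores only the length and the total popularity. Initially there is one cube, with an empty list.

The forecast at $x$ is the mean popularity on the list of the cube containing $x$, or zero if that list is empty. When $M_k$ is revealed, request $k$ is appended to the list of the cube containing $x(k)$. If this cube has level $l$ and its list now has length at least

$$\zeta(l)=z_12^{z_2l},$$

then it is split once into its $2^d$ children, each of which inherits the whole list. The parameters $z_1,z_2>0$ are arbitrary.

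## V. Performance Analysis

### A. Upper Bound on the Forecast Error

We use the Lipschitz assumption of [1]. As in the proofs there, the contexts are held fixed when the expectation is taken.

**Assumption 1.** *There is $\beta>0$ such that, conditionally on all contexts and arrival times, $\mathbb E|M_k-M_j|\le\beta\|x(k)-x(j)\|$ for all $j,k$.*

Let $e_k$ be the absolute difference between $M_k$ and the forecast at $x(k)$ when request $k$ arrives. Define $e'_k$ in the same way, but with the database that was in use when request $k-1$ was processed (the empty database if $k=1$). The second quantity will account for re-estimation.

**Proposition 1.** *Under Assumption 1,*

$$\mathbb E\sum_{k=1}^K(e_k+e_k')=\tilde O(K^\mu),\qquad \mu=1-\frac{\min\{z_2,1\}}{d+z_2}<1.$$

*The notation $\tilde O$ hides a factor $\log K$ only when $z_2=1$. In particular, $z_2=1/2$ gives $O(K^{d/(d+1/2)})$.*

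The reason is as follows. Late entries of a list were recorded in small cubes, so a long list gives an accurate mean. Each cube keeps a given list length for only boundedly many of its requests, so few requests meet short lists. Appendix A supplies the rates.

### B. Lower Bound on the Hit Rate

The next assumption formalizes the random requests of footnote 5 in [1]. The *history* at request $k$ consists of everything determined before that request is drawn, including the current popularity vector.

**Assumption 2.** *Given the history, a request in period $m$ asks for content $c$ with probability $p_m(\{c\})$.*

Any policy that chooses $Y_k$ from the history has conditional hit probability $p_m(Y_k)\le p_m(T_m)$. Thus $\pi^*$ is optimal among these policies. Writing $m$ for the period of request $k$, we have

$$KG_K=\mathbb E\sum_{k=1}^K\big[p_m(T_m)-p_m(Y_k)\big]\ge0. \tag{1}$$

Let $\Delta_m$ be the largest absolute error of a forecast used in period $m$, including the re-estimation that opens it.

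Fix an integer $w\ge1$. We group the periods into *segments* by starting a new segment at periods $1,w+1,2w+1,\dots$, and also whenever $\lambda_m\ne\lambda_{m-1}$. Let $S_K$ be the number of segments among the first $K$ requests. For $w=1$ the segments are just the periods, and this case suffices to recover the bound of [1].

**Proposition 2.** *Under Assumption 2,*

$$KG_K\le s\,\mathbb ES_K+\frac{2sw\phi}{M^{inf}}\sum_{m=1}^{K/\phi}\mathbb E\Delta_m.$$

The first term pays for the first request to each of the $s$ most popular contents in each segment. The second pays for contents ranked in the wrong order. The proof is in Appendix B.

Proposition 1 controls forecasts at requests, whereas $\Delta_m$ also involves forecasts at re-estimation. The following assumption connects the two.

**Assumption 3.** *There is $\rho>0$ such that, whenever a cached content $c$ is re-estimated at context $x$, the next request has content $c$ and context $x$ with probability at least $\rho$, given the history.*

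Let $J_K$ count the periods $2\le m\le K/\phi$ with $\lambda_m\ne\lambda_{m-1}$, and put

$$\delta=\limsup_{K\to\infty}\frac{\mathbb EJ_K}{K/\phi}\in[0,1].$$

**Theorem 1.** *In the model of Section III, under Assumptions 1–3, Trend-Caching with any fixed $z_1,z_2,\phi$ satisfies*

$$0\le G_K\le\frac s\phi+\tilde O(K^{\mu-1})\qquad\text{and}\qquad\limsup_{K\to\infty}G_K\le\frac{\delta s}{\phi}. \tag{2}$$

*Hence, when the long-run hit rates exist, $\mathbb EH(\pi^*)=\mathbb EH(\pi_0)$ holds exactly if $\delta=0$. For arbitrarily changing popularity it holds up to $s/\phi$, which vanishes in the regime $\phi\gg s$ of [1].*

*Proof.* Let $k$ be the first request of period $m$. Let $r_m$ be the largest error among the keys just re-estimated, and choose a content attaining it. This choice is determined by the history. With conditional probability at least $\rho$, request $k$ repeats that content and its context, and then $e_k'=r_m$. Therefore $\mathbb Er_m\le\mathbb Ee_k'/\rho$.

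Every other forecast used in the period is made at one of its requests. Proposition 1 now gives

$$\sum_{m=1}^{K/\phi}\mathbb E\Delta_m\le\mathbb E\sum_{k=1}^K\Big(e_k+\frac{e_k'}\rho\Big)=\tilde O(K^\mu). \tag{3}$$

Insert (3) into Proposition 2. For $w=1$ we have $S_K=K/\phi$, which together with (1) proves the first part of (2).

For any fixed $w$, we have $S_K\le\lceil K/(w\phi)\rceil+J_K$, so

$$\limsup_{K\to\infty}G_K\le\frac s\phi\Big(\frac1w+\delta\Big).$$

Since $w$ is only a parameter of the analysis, we may let $w\to\infty$. This proves the second part of (2). The statements about $H(\pi)$ follow by bounded convergence. □

*Remark:* Assumption 3 is used only to obtain (3). The second line of equation (5) in [1] uses $\sum_m\Delta_m\le\sum_ke_k$ without proof. If that inequality is granted, (3) follows directly from Proposition 1, and Theorem 1 holds without Assumption 3.

### C. Why the Qualifications Are Needed

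The following examples are not part of the proof. In both, $s=d=1$, the catalog is $\{a,b\}$, feedback is immediate, $z_1=2$, $z_2=1/2$, and $\phi\ge3$ is arbitrary. The context of a content in a period, including the opening re-estimation, equals its popularity in that period. Requests follow Assumption 2, and Assumption 1 holds with $\beta=1$.

**Assumption 3 cannot be dropped.** Start with $a$ cached. Let the popularities of $(a,b)$ be $(1,0)$ in the first period and $(0,3/4)$ afterwards.

The initial cube splits after two samples, both equal to $1$. Its lower half never receives another sample. From the second period on, $a$ is therefore re-estimated at context $0$ with key $1$. No forecast exceeds $1$, so $b$ is never admitted. Thus $H(\pi_0)=0$ and $H(\pi^*)=1$, although $\delta=0$.

**The residual term cannot be dropped.** Let the popularities alternate between $(2/3,1/3)$ and $(1/3,2/3)$. Assumption 3 holds with $\rho=1/3$.

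After the first split the two contexts lie in different cubes, and their forecasts converge almost surely to the true values. Trend-Caching therefore eventually coincides with the greedy policy that admits a content exactly when it is requested and is currently the more popular one.

Modify this greedy policy at the last request of each period, so that it keeps or admits the next period's favorite whenever that content is cached or requested. By induction, the modified policy holds the current favorite whenever the greedy policy does. With probability $2/9$, a period ends with a request for the favorite followed by one for the other content. The modified policy then gains $1/3$ of an expected hit at the next request. Hence

$$\liminf_{K\to\infty}G_K\ge\frac{2}{27\phi}.$$

Exact equality thus fails here even against an oracle that admits content only on misses.

## VI. Conclusion

The guarantee for Trend-Caching follows from two counts: few requests meet short lists, and each popular content has only one first request in a segment. Under Assumptions 1–3 and bounded delay, these give a long-run gap of at most $\delta s/\phi$.

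Assumption 3 is a real restriction, and it need not hold for the request-count contexts used in the experiments of [1]. It would be useful to determine which weaker conditions prevent stale content from occupying the cache.

## Appendix A: Proof of Proposition 1

*Proof.* Implied constants depend only on $d,z_1,z_2,\beta,D$ and $\mathbb EM_1$. Condition on the contexts and arrival times, which fixes all cubes and lists.

We use only that the database consulted for request $k$ contains all requests up to $k-D-1$ and does not contain $k$. The argument therefore applies to both $e_k$ and $e_k'$, and we write it for $e_k$.

Let $n_k$ be the length of the list that request $k$ meets. Only the first $D+1$ requests can meet an empty list. Each of those contributes at most $\mathbb EM_k\le\mathbb EM_1+\beta\sqrt d$ to the unconditional total, so we consider only requests with $n_k\ge1$.

*List length determines cube size.* A current cube of level $l$ with list length $n$ satisfies $n\le\zeta(l)+l$. Indeed, this holds initially, and an update either leaves $n<\zeta(l)$ or increases both $n$ and $l$ by one. If $l\ge1$, then also $n\ge\zeta(l-1)$, because the parent was split. Consequently $n+1=\Theta(2^{z_2l})$, and the side of the cube is

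$$\Theta\big((n+1)^{-1/z_2}\big). \tag{4}$$

*Long lists are accurate.* The $j$-th entry of the list met by request $k$ was appended to a cube whose list then had length $j-1$. That cube contains both the context of this entry and $x(k)$. By (4), these two points are at distance $O(j^{-1/z_2})$. Assumption 1 and the triangle inequality bound the conditional expectation of $e_k$ by

$$\frac1{n_k}\sum_{j=1}^{n_k}O(j^{-1/z_2})=\tilde O(n_k^{-\alpha}),\qquad\alpha=\min\{1,1/z_2\}. \tag{5}$$

The logarithmic factor, at most $1+\log K$, occurs only for $z_2=1$.

*Short lists are rare.* Once a request has been learned, the cube it met has either been split or acquired a longer list. Hence at most $D+1$ requests meet any given pair of a cube and a list length.

By (4), a cube with list length at most $t\ge1$ has side $\Omega(t^{-1/z_2})$, and there are only $O(t^{d/z_2})$ dyadic cubes that large. Thus $O(t^{1+d/z_2})$ requests have $1\le n_k\le t$. It follows that the $i$-th smallest of these lengths $n_k$ is $\Omega(i^{z_2/(d+z_2)})$.

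Summing (5) in this order gives

$$\tilde O\Big(\sum_{i=1}^Ki^{-\alpha z_2/(d+z_2)}\Big)=\tilde O\Big(\sum_{i=1}^Ki^{\mu-1}\Big)=\tilde O(K^\mu).$$

The bound is uniform in the contexts and arrival times, so we may remove the conditioning. □

## Appendix B: Proof of Proposition 2

*Proof.* Fix a segment. Its periods share the same $\lambda$, $p$ and $T$. Let $\Delta$ be the sum of $\Delta_m$ over these periods, and let $k$ be a request in the segment.

Suppose that $c\notin Y_k$ was requested earlier in the segment. We claim that

$$\lambda(c)\le\lambda(c')+2\Delta\qquad\text{for every }c'\in Y_k. \tag{6}$$

Content $c$ was refused or evicted in some period $i$ of the segment. At that moment its forecast was at most the least key, so the least key was at least $\lambda(c)-\Delta_i$.

Replacements never lower the least key. The re-estimation that opens a later period $m$ of the segment moves each key by at most $\Delta_{m-1}+\Delta_m$, since the old and new keys estimate the same popularity. If request $k$ lies in period $j$, then $\lambda(c')$ is at least the current least key minus $\Delta_j$. Adding these losses gives $2(\Delta_i+\dots+\Delta_j)\le2\Delta$, which proves (6).

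Let $U_k$ be the set of members of $T$ not yet requested in the segment. Since $|T|=|Y_k|=s$, we can pair each $c\in T\setminus Y_k$ with a distinct $c'\in Y_k\setminus T$. The difference of their request probabilities is at most $p(\{c\})$ if $c\in U_k$, and at most $2\Delta/M^{inf}$ otherwise, by (6). Therefore

$$p(T)-p(Y_k)\le p(U_k)+\frac{2s\Delta}{M^{inf}}. \tag{7}$$

Sum (7) over $k\le K$, truncating the last segment at $K$, and take expectations.

The set $U_k$ is determined by the history, so $p(U_k)$ is the conditional probability that $c(k)\in U_k$. This event occurs at most $s$ times per segment. The first terms therefore contribute at most $s\,\mathbb ES_K$.

Each segment has at most $w\phi$ requests, so the second terms contribute at most $(2sw\phi/M^{inf})\sum_m\mathbb E\Delta_m$. Equation (1) completes the proof. □

## References

[1] S. Li, J. Xu, M. van der Schaar, and W. Li, "Trend-aware video caching through online learning," *IEEE Transactions on Multimedia*, vol. 18, no. 12, 2016.

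[2] S. Li, J. Xu, M. van der Schaar, and W. Li, "Popularity-driven content caching," in *Proc. INFOCOM*, 2016.

[3] R. Kleinberg, A. Slivkins, and E. Upfal, "Multi-armed bandits in metric spaces," in *Proc. STOC*, 2008, pp. 681–690.

[4] A. Slivkins, "Contextual bandits with similarity information," *Journal of Machine Learning Research*, vol. 15, pp. 2533–2568, 2014.

[5] J. Xu, M. van der Schaar, J. Liu, and H. Li, "Forecasting popularity of videos using social media," *IEEE Journal of Selected Topics in Signal Processing*, vol. 9, no. 2, pp. 330–343, 2015.

[6] S. R. Kulkarni and S. E. Posner, "Rates of convergence of nearest neighbor estimation under arbitrary sampling," *IEEE Transactions on Information Theory*, vol. 41, no. 4, 1995.

[7] P. Gaillard and P. Baudin, "A consistent deterministic regression tree for non-parametric prediction of time series," arXiv:1405.1533, 2014.

[8] A. V. Aho, P. J. Denning, and J. D. Ullman, "Principles of optimal page replacement," *Journal of the ACM*, vol. 18, no. 1, pp. 80–93, 1971.

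[9] R. Kumar, R. Levin, J. Naor, and D. Panigrahi, "Stochastic caching via subset entropy," arXiv:2607.03947, 2026.

[10] S. Müller, O. Atan, M. van der Schaar, and A. Klein, "Context-aware proactive content caching with service differentiation in wireless networks," arXiv:1606.04236, 2016.
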